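\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\true}{\mathbf{tt}}
\newcommand{\false}{\mathbf{ff}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\W}{\mathbin{\mathbf{W}}}
\newcommand{\M}{\mathbin{\mathbf{M}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\Inf}{\mathrm{inf}}
\newcommand{\Fin}{\mathrm{fin}}

\title{Normalization of Linear Temporal Logic by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
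Chang, Manna, and Pnueli showed in 1992 that every formula of LTL is equivalent, over infinite words, to a formula of the class $\Delta_2$, in which strong and weak temporal operators alternate at most once. Esparza, Rubio, and Sickert gave two syntactic proofs with a single exponential blow-up. One guesses and verifies the limit behavior of the subformulas, and the other runs a rewrite system in three stages. We prove the theorem, with the same $2^{O(n)}$ bound, from one lemma and one induction. The lemma shows how to substitute $a \U b$ for a proposition in a suitably normalized formula, where $a$ and $b$ are themselves propositions. It distinguishes two cases and replaces literals by formulas of constant size. For an input of size $n$ the result has at most $2^n$ disjuncts, each with $O(n)$ distinct subformulas.
\end{abstract}

\section{Introduction}

The safety-progress hierarchy, which goes back to Lichtenstein, Pnueli, and Zuck \cite{LPZ85} and to Manna and Pnueli \cite{MP90}, sorts temporal properties into six classes. Chang, Manna, and Pnueli \cite{CMP92} matched each class with a fragment of Linear Temporal Logic (LTL) with future operators only. The largest fragment, now called $\Delta_2$, allows one alternation between strong operators, like until, and weak operators, like weak until. The \emph{Normalization Theorem} says that every LTL formula has an equivalent in this fragment.

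There are several routes to the theorem and to its counterpart for LTL with past operators.
\begin{itemize}
\item The original route \cite{LPZ85,Zuck86,CMP92} passes through automata and star-free expressions. For the logic with past, Reynolds \cite{Rey00} and Guelev \cite{Gue08} use Gabbay's separation theorem \cite{Gab89} instead. None of these arguments gives an elementary bound.
\item Sickert and Esparza \cite{SE20} obtained a single exponential bound, building on work with K\v{r}et\'{\i}nsk\'{y} \cite{EKS20}. Esparza, Rubio, and Sickert recast the proof in \cite[Section~4]{ERS24}. The normal form guesses which subformulas hold infinitely often and which hold almost always. The formulas that check a guess must be normalized too, and this is done with the help of the guess itself. The proof uses three recursive translations, their correctness and monotonicity, and a well-founded induction showing that the checks are not circular.
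\item The same three authors gave a second proof by rewriting \cite{ERS22}, \cite[Section~5]{ERS24}. It applies six rules in three stages, and each stage has its own termination argument and size estimate.
\end{itemize}
Single exponential normalization is now used in reactive synthesis \cite{KMP26} and in translations between logics \cite{WPDV26}.

We give a shorter proof of the single exponential theorem. To normalize a formula, we replace an innermost subformula by a fresh proposition $p$, normalize the smaller formula, and substitute the subformula back. The only substitution that needs any thought is $p := a \U b$. For it we distinguish whether or not $b$ holds infinitely often. Since $b$ is a proposition, this condition is already in $\Delta_2$. To handle the case in which $b$ holds only finitely often, the induction carries one auxiliary proposition, the \emph{marker}, which lets us postpone the weak operators of the formula beyond the last $b$.

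The proof yields the following for a formula of size $n$, interpreted over infinite words.
\begin{enumerate}
\item An equivalent $\Delta_2$-formula of size $2^{O(n)}$, with at most $2^n$ disjuncts, each having $O(n)$ distinct subformulas (Theorem~\ref{thm:main}).
\item With a small change to the procedure, disjuncts that also have size $O(n^2)$ (Proposition~\ref{prop:quadratic}).
\end{enumerate}
Our formula is not literally the closed form of \cite[Section~4]{ERS24}, but it has the same shape and satisfies the same bounds.

\paragraph{Sources of the ideas.}
Replacing an until by a weak until or by $\false$, according to its limit behavior, is due to \cite{EKS20}. Postponing a weak operator by means of $\G\varphi \equiv \varphi \U \G\varphi$ and $\varphi \R \psi \equiv (\varphi \vee \G\psi) \M \psi$ is the key step of \cite{SE20}. The closest relative of our lemma is the rule of \cite{ERS22,ERS24} that combines these two ideas to remove an until from the left operand of a weak until. Building formulas by substitution is also classical: it appears in proofs of the separation theorem \cite{Gab89} and in the work of Th\'erien and Wilke \cite{TW96}. What we add, and have not seen elsewhere, is the organization of normalization as an induction on substitutions, and the marker that makes this induction work.

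Sections~\ref{sec:prelim} and~\ref{sec:hierarchy} fix notation. Section~\ref{sec:proof} contains the whole proof, which depends on none of the results cited above. Section~\ref{sec:quadratic} sharpens the size bound, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We take propositions from an infinite set $Ap$, so that fresh ones are always available. A \emph{word} is an infinite sequence $w = w[0]\,w[1]\cdots$ of subsets of $Ap$, and $w_i$ is its suffix $w[i]\,w[i+1]\cdots$.

\subsection{Syntax and semantics}

Formulas are generated by the following grammar, where $a \in Ap$:
\[
\varphi ::= \true \mid \false \mid a \mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \X\varphi \mid \varphi\U\varphi \mid \varphi\M\varphi \mid \varphi\W\varphi \mid \varphi\R\varphi .
\]
We have $w \models a$ iff $a \in w[0]$, the Boolean connectives have their usual meaning, and
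\[
\begin{array}{lcl}
w \models \X\varphi & \text{iff} & w_1 \models \varphi,\\
w \models \varphi\U\psi & \text{iff} & \text{for some $i$, $w_i \models \psi$ and $w_j \models \varphi$ for all $j<i$},\\
w \models \varphi\M\psi & \text{iff} & \text{for some $i$, $w_i \models \varphi$ and $w_j \models \psi$ for all $j\leq i$},\\
w \models \varphi\W\psi & \text{iff} & \text{$w \models \varphi\U\psi$, or $w_j \models \varphi$ for all $j$},\\
w \models \varphi\R\psi & \text{iff} & \text{$w \models \varphi\M\psi$, or $w_j \models \psi$ for all $j$}.
\end{array}
\]
We abbreviate $\true\U\varphi$ to $\F\varphi$ and $\varphi\W\false$ to $\G\varphi$. Temporal operators bind more tightly than $\wedge$ and $\vee$, and $\wedge$ associates to the left. The \emph{size} of a formula counts the nodes of its syntax tree, and so it bounds the number of distinct subformulas. Two formulas \emph{agree} on $w$ if $w$ satisfies both or neither. They are \emph{equivalent}, written $\equiv$, if they agree on all words.

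A \emph{literal} is a proposition or a negated proposition. A formula is in \emph{negation normal form} if $\neg$ occurs only in literals. The \emph{dual} $\overline{\varphi}$ of such a formula results from exchanging $a$ with $\neg a$, $\true$ with $\false$, $\wedge$ with $\vee$, $\U$ with $\R$, and $\M$ with $\W$. It is equivalent to $\neg\varphi$.

\subsection{Substitutions}

A \emph{substitution} $s$ assigns a formula $s(q)$ to every proposition $q$; we list only the propositions that it changes. The formula $\varphi[s]$ is obtained by simultaneously replacing every $q$ in $\varphi$ by $s(q)$. For a word $w$, let $w^s$ be the word with $w^s[i] = \{q : w_i \models s(q)\}$. The semantics immediately gives
\begin{equation}
\label{eq:subst}
w \models \varphi[s] \iff w^s \models \varphi .
\end{equation}
We also freely use replacement of equals: if two formulas agree on all suffixes of $w$, then exchanging them inside a larger formula does not change its truth value on $w$.

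\section{The Safety-Progress Hierarchy}
\label{sec:hierarchy}

We need only the syntactic side of the hierarchy, for which we follow the notation of \cite{CP03,ERS24}.

\begin{definition}
The class $\Sigma_1$ is the closure of $\true$, $\false$, and the literals under $\wedge,\vee,\X,\U,\M$, and $\Pi_1$ is their closure under $\wedge,\vee,\X,\W,\R$. The class $\Sigma_2$ is the closure of $\Pi_1$ under $\wedge,\vee,\X,\U,\M$, and $\Pi_2$ is the closure of $\Sigma_1$ under $\wedge,\vee,\X,\W,\R$. Finally, $\Delta_2$ is the closure of $\Sigma_2\cup\Pi_2$ under $\wedge$ and $\vee$.
\end{definition}

For $\pi \in \Pi_1$ we have $\F\G\pi \in \Sigma_2$ and $\overline{\pi} \in \Sigma_1$, and $\neg\F\G\pi$ is equivalent to $\G\F\overline{\pi} \in \Pi_2$.

\section{A Proof of the Normalization Theorem by Substitution}
\label{sec:proof}

Section~\ref{subsec:marker} introduces the induction hypothesis, Section~\ref{subsec:lemma} shows that it survives the substitution of an until, and Section~\ref{subsec:theorem} carries out the induction.

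\subsection{The marker}
\label{subsec:marker}

Consider $\psi = \F(d \wedge \G(c \vee p)) \in \Sigma_2$. Substituting $a \U b$ for $p$ gives a formula $\varphi$ outside $\Delta_2$, because an until now lies below $\G$. We try to repair this in two cases.
\begin{itemize}
\item If $b$ holds infinitely often, then we can substitute $a \W b$ instead, and we stay in $\Sigma_2$.
\item If $b$ holds finitely often, then $a \U b$ is eventually false, and we would like to substitute $\false$. This is wrong when $\G$ is evaluated too early: the word $\{b,d\}\{c\}^\omega$ satisfies $\varphi$ but not $\F(d \wedge \G c)$.
\end{itemize}
The remedy is to start from a version of $\psi$ in which $\G$ can be delayed at will. Let $m$ be a new proposition. The formula
\begin{equation}
\label{eq:example}
\F\Big(d \wedge (c \vee p) \U \G\big(m \wedge (c \vee p)\big)\Big)
\end{equation}
agrees with $\psi$ whenever $m$ holds from some position on, however late that position is. So in the second case we may strengthen $m$ to $m \wedge \neg b$, and then $a \U b$ can indeed be replaced by $\false$ below $\G$. We take this form as our induction hypothesis.

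\begin{definition}
\label{def:clause}
Reserve a proposition $m$, the \emph{marker}.
\begin{itemize}
\item A \emph{tail} is a formula $\G(m \wedge \pi_1 \wedge \dots \wedge \pi_r)$, where the $\pi_i$ are $\Pi_1$-formulas not containing $m$.
\item A \emph{body} is a formula built with $\wedge,\vee,\X,\U,\M$ from tails, $\true$, $\false$, and literals other than $m$ and $\neg m$.
\item A \emph{clause} is the conjunction of a body and zero or more \emph{tests}, which are formulas $\F\tau$ or $\neg\F\tau$ for a tail $\tau$.
\end{itemize}
Let $\psi$ be a formula not containing $m$. A disjunction of clauses \emph{represents} $\psi$ if it agrees with $\psi$ on every word satisfying $\F\G m$.
\end{definition}

Tails belong to $\Pi_1$ and bodies to $\Sigma_2$. The formula~\eqref{eq:example} is a clause without tests, and it represents $\F(d \wedge \G(c \vee p))$.

\subsection{The Substitution Lemma}
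\label{subsec:lemma}

Let $p,a,b$ be propositions other than $m$, and let $\tau_b$ be the tail $\G(m \wedge \neg b)$. Given a clause or a disjunction of clauses $\theta$, define $\theta^{\Inf}$ and $\theta^{\Fin}$ by simultaneously replacing literals according to the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $p$ & $\neg p$ & $m$ \\
\midrule
outside tails, in both formulas & $a \U b$ & $(\neg a \vee \tau_b) \M \neg b$ & does not occur \\
inside tails, in $\theta^{\Inf}$ & $a \W b$ & $\neg a \R \neg b$ & $m$ \\
inside tails, in $\theta^{\Fin}$ & $\false$ & $\true$ & $m \wedge \neg b$ \\
\bottomrule
\end{tabular}
\end{center}
The first row inserts bodies, and the other two turn tails into tails. Hence clauses become clauses.

\begin{lemma}[Substitution Lemma]
\label{lem:subst}
If $\theta = \bigvee_i \kappa_i$ represents $\psi$, where the $\kappa_i$ are clauses, then $\psi[p := a \U b]$ is represented by
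\[
\theta' = \bigvee_i \big(\kappa_i^{\Inf} \wedge \neg\F\tau_b\big) \;\vee\; \bigvee_i \big(\kappa_i^{\Fin} \wedge \F\tau_b\big).
\]
\end{lemma}

\begin{proof}
Let $w \models \F\G m$. We have
\begin{align*}
\neg(a \U b) &\equiv (\neg a \M \neg b) \vee \G\neg b,\\
(\neg a \vee \tau_b) \M \neg b &\equiv (\neg a \M \neg b) \vee (\tau_b \M \neg b) \equiv (\neg a \M \neg b) \vee (\G\neg b \wedge \F\G m).
\end{align*}
So the entries of the first row agree with $a \U b$ and $\neg(a \U b)$, respectively, on all suffixes of $w$. We now find a substitution $s$ such that $w^s \models \F\G m$ and $\theta'$ agrees with $\theta[s]$ on $w$.

\smallskip\noindent
\emph{Case 1: $b$ holds infinitely often in $w$.} Let $s$ be $p := a \U b$. It leaves $m$ unchanged, so $w^s \models \F\G m$. Since $w \not\models \F\tau_b$, the formula $\theta'$ agrees with $\theta^{\Inf}$ on $w$. Further, $a \W b$ agrees with $a \U b$ on all suffixes of $w$, and $\neg a \R \neg b \equiv \neg(a \U b)$. Hence $\theta^{\Inf}$ agrees with $\theta[s]$ on $w$.

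\smallskip\noindent
\emph{Case 2: $b$ holds finitely often in $w$.} Let $s$ be $p := a \U b,\ m := m \wedge \neg b$. Since $w \models \F\G(m \wedge \neg b)$, we have $w^s \models \F\G m$, and $\theta'$ agrees with $\theta^{\Fin}$ on $w$. Each tail of $\theta$ has one version in $\theta^{\Fin}$ and one in $\theta[s]$, both of the form $\G(m \wedge \neg b \wedge \cdots)$. The two versions are equivalent: on a word in which $b$ occurs both are false, and on any other word $a \U b$ is false at every position. Hence $\theta^{\Fin}$ agrees with $\theta[s]$ on $w$.

\smallskip
In both cases, \eqref{eq:subst} and the hypothesis applied to $w^s$ give
\[
w \models \theta' \iff w \models \theta[s] \iff w^s \models \theta \iff w^s \models \psi \iff w \models \psi[s].
\]
Finally, $\psi[s] = \psi[p := a \U b]$, because $m$ does not occur in $\psi$.
\end{proof}

\subsection{The Normalization Theorem}
\label{subsec:theorem}

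\begin{theorem}[Normalization Theorem]
\label{thm:main}
Every LTL formula $\varphi$ with $n$ distinct subformulas is equivalent to a disjunction of at most $2^n$ formulas of the form
\begin{equation}
\label{eq:form}
\sigma \wedge \bigwedge_i \F\G\pi_i \wedge \bigwedge_j \G\F\rho_j
\qquad (\sigma \in \Sigma_2,\ \pi_i \in \Pi_1,\ \rho_j \in \Sigma_1),
\end{equation}
each with $O(n)$ distinct subformulas. This disjunction belongs to $\Delta_2$ and has size $2^{O(n)}$.
\end{theorem}

\begin{proof}
Choose a marker $m$ that does not occur in $\varphi$. Eliminate $\M$, $\R$, and $\W$ from $\varphi$ using
\[
\alpha \M \beta \equiv \beta \U (\alpha \wedge \beta), \qquad
\alpha \R \beta \equiv \neg(\neg\alpha \U \neg\beta), \qquad
\alpha \W \beta \equiv \neg\big(\neg\beta \U (\neg\alpha \wedge \neg\beta)\big).
\]
The result has $\ell = O(n)$ distinct subformulas other than propositions, and $k \leq n$ of them have $\U$ as top operator.

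\smallskip\noindent
\emph{Construction.} We show by induction on $\ell$ that such a formula $\varphi$ is represented by a disjunction of $2^k$ clauses. If $\ell = 0$, then $\varphi$ is a proposition and represents itself. Otherwise $\varphi$ has a subformula $\chi$ of one of the forms
\[
\true, \quad \false, \quad \neg a, \quad a \wedge b, \quad a \vee b, \quad \X a, \quad a \U b,
\]
where $a$ and $b$ are propositions. Replace all occurrences of $\chi$ by a fresh proposition $p$, and call the result $\psi$. Then $\varphi = \psi[p := \chi]$, and the induction hypothesis provides a representation $\theta$ of $\psi$.

If $\chi = a \U b$, apply Lemma~\ref{lem:subst}, which doubles the number of clauses. In the other cases, replace the literals $p$ and $\neg p$ in $\theta$ by $\chi$ and $\overline{\chi}$. These two formulas are both bodies and $\Pi_1$-formulas, so clauses remain clauses. The result is equivalent to $\theta[p := \chi]$, and so it represents $\varphi$ by~\eqref{eq:subst}. This completes the induction.

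Now substitute $\true$ for $m$ in the representation of $\varphi$. By~\eqref{eq:subst}, the result is equivalent to $\varphi$. Writing every negative test $\neg\F\G\pi$ as $\G\F\overline{\pi}$ brings each clause into the form~\eqref{eq:form}.

\smallskip\noindent
\emph{Size.} In a clause, count the distinct subformulas that occur inside tails, and separately those that occur outside. A step of the induction maps equal subformulas on the same side to equal subformulas. Apart from these images, it creates only subformulas of the at most five replacement formulas, and at most one test with its conjunction. The replacement formulas and the test have constant size, so each count grows by a constant. After the $\ell$ steps, a clause therefore has $O(n)$ distinct subformulas. The final conversion to~\eqref{eq:form} costs at most a constant factor.

The subformulas along a branch of a syntax tree are distinct. So each disjunct has height $O(n)$, and hence size $2^{O(n)}$. There are $2^k \leq 2^n$ disjuncts.
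\end{proof}

\begin{example}
Let $\varphi = \F(d \wedge \G(c \vee a \U b))$, as in Section~\ref{subsec:marker}. Applying Lemma~\ref{lem:subst} to~\eqref{eq:example}, setting $m$ to $\true$, and removing constants gives
\begin{align*}
\varphi \equiv {} & \Big(\F\big(d \wedge (c \vee a \U b) \U \G(c \vee a \W b)\big) \wedge \G\F b\Big)\\
{} \vee {} & \Big(\F\big(d \wedge (c \vee a \U b) \U \G(\neg b \wedge c)\big) \wedge \F\G\neg b\Big).
\end{align*}
\end{example}

\subsection{Evaluation}

Much of the work in \cite{SE20,ERS24} comes from case distinctions on $\G\F\beta$ or $\F\G\beta$ for a compound formula $\beta$. Such a condition need not be in $\Delta_2$, and normalizing it requires the well-founded basis in the first proof of \cite{ERS24} and the last two stages in the second. In our induction $\beta$ is still a proposition when the test is created. Its structure arrives through later substitutions, which treat tests exactly like the rest of the clause. So the tests need no separate normalization. The two cases of Lemma~\ref{lem:subst} exclude each other, so no monotonicity argument is needed either. The marker takes over the role of the stabilization index of \cite{ERS24}.

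The doubly exponential translation of LTL into deterministic Rabin automata in \cite{ERS24} relies on the shape~\eqref{eq:form}, the number of disjuncts, and the linear number of distinct subformulas in each. Theorem~\ref{thm:main} supplies all three. On the other hand, our procedure always generates $2^k$ clauses, even when the input is already normalized. We do not claim that it competes with the rewrite system in practice.

\section{Disjuncts of Quadratic Size}
\label{sec:quadratic}

The theorem in \cite[Section~4]{ERS24} states the bound $2^{O(n)}$, but its proof gives $2^n \cdot O(n^2)$. We obtain this estimate too if we avoid duplicating operands at the start.

\begin{proposition}
\label{prop:quadratic}
Every LTL formula of size $n$ is equivalent to a disjunction of at most $2^n$ formulas of the form~\eqref{eq:form}, each with $O(n)$ distinct subformulas and size $O(n^2)$.
\end{proposition}

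\begin{proof}
Label every leaf of the formula with a proposition of its own. The original leaves are put back at the end, reading $\neg\true$ as $\false$ and $\neg\false$ as $\true$, which preserves the shape and the bounds. Keep $\M$, and eliminate $\R$ and $\W$ by $\alpha \R \beta \equiv \neg(\neg\alpha \U \neg\beta)$ and $\alpha \W \beta \equiv \neg(\neg\alpha \M \neg\beta)$. The result has size $O(n)$, at most $n$ occurrences of $\U$ and $\M$, and no repeated proposition.

Run the construction of Theorem~\ref{thm:main}. For the new case $\chi = a \M b$, use $\tau_a = \G(m \wedge \neg a)$ in place of $\tau_b$, and the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $p$ & $\neg p$ & $m$ \\
\midrule
outside tails, in both formulas & $a \M b$ & $\neg a \U (\neg b \vee \tau_a)$ & does not occur \\
inside tails, in $\theta^{\Inf}$ & $a \R b$ & $\neg a \W \neg b$ & $m$ \\
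inside tails, in $\theta^{\Fin}$ & $\false$ & $\true$ & $m \wedge \neg a$ \\
\bottomrule
\end{tabular}
\end{center}
The proof of Lemma~\ref{lem:subst} applies with the case distinction made on $a$. Indeed,
\begin{align*}
\neg(a \M b) &\equiv \neg a \W \neg b \equiv (\neg a \U \neg b) \vee \G\neg a,\\
\neg a \U (\neg b \vee \tau_a) &\equiv (\neg a \U \neg b) \vee (\G\neg a \wedge \F\G m),
\end{align*}
and $a \M b$ agrees with $a \R b$ if $a$ holds infinitely often and is false if $a$ never holds. Clauses and distinct subformulas are counted as before.

It remains to bound the size of a clause. The representation of $\psi$ contains only $m$ and propositions of $\psi$. In every step the operands of $\chi$ are distinct propositions that do not occur in $\psi$. Inspecting the replacements, we see that each proposition therefore always occurs at most once outside the tails of a clause, and at most once in each tail. Consequently a step adds $O(1)$ nodes outside the tails and $O(1)$ nodes to each existing tail. It also creates at most two new tails of constant size, one from the first row and one in the test. After $O(n)$ steps there are $O(n)$ tails of size $O(n)$, and $O(n)$ other nodes.
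\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Every LTL formula can be built from a single proposition by substituting one operator at a time. Once the weak operators of a normal form are guarded by a marker, each such substitution can be absorbed with at most one case distinction and constantly many new subformulas per clause. This gives both the Normalization Theorem and its single exponential bound.

\end{document}
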